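# The Christoffel function on transcendental manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pauwels, Putinar and Lasserre proved that the normalized Christoffel function converges uniformly to the density whenever the support carries a suitable reference measure. All their examples are algebraic. We show how far the result extends beyond algebraic sets. It holds on almost every real analytic closed curve in $\mathbb R^p$, although such a curve satisfies no polynomial equation. On almost every analytic sphere or torus of any dimension, it holds in measure and uniformly from below. "Almost every" cannot be replaced by "every". A Baire-generic analytic manifold of these types has no reference measure. On a Baire-generic smooth one, the Christoffel function converges along subsequences to every admissible positive function, whatever the true density.

## 1. Introduction

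### Density recovery on low dimensional supports

Data concentrated on a manifold need not satisfy any polynomial equation. The moment method of [PPL] is developed for algebraic supports, but its density theorem, adapted from [KL], makes no algebraic hypothesis. It only asks for one measure on the support whose Christoffel function is asymptotically constant. We ask whether a transcendental manifold can carry such a measure, and whether it must.

Existing asymptotics concern supports that are large inside an algebraic variety. Weak convergence is known on non-pluripolar sets [BBW]. Kernel bounds are known on real algebraic manifolds [BO] and on totally real submanifolds of maximal dimension [MV]. Recent work gives pointwise limits on symmetric convex bodies [Hu] and mollified density estimators on varieties [BHV]. An analytic manifold of positive codimension that is Zariski dense in $\mathbb R^p$ is pluripolar in its Zariski closure, so these methods do not apply. We know of no earlier asymptotic formula for the Christoffel function on such a manifold.

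### Transcendence measures

The difficulty is that a polynomial can be extremely small on a transcendental manifold without vanishing there. Coman and Poletsky determined how small for the exponential curve [CP1], and obtained estimates for graphs of entire functions of finite order [CP2]. Brudnyi treated higher dimensions [Br]. Comte and Yomdin proved polynomial zero estimates for random power series [CY]. We need the exact leading constant of such an estimate, in every degree. For curves we also need an approximation theorem with the matching constant.

### Results

(i) For a Gaussian analytic embedding of a product of spheres, the normalized Christoffel function almost surely converges to the density, in measure and uniformly from below (Theorem 1). For closed curves it converges uniformly, so the assumption of [PPL] holds (Theorem 2).

(ii) In the same space of analytic maps, a Baire-generic embedding has no reference measure. For a Baire-generic smooth embedding, every admissible function is a subsequential limit (Theorem 3).

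### Organisation of the paper

Section 2 recalls the algebraic case. Sections 3 and 4 state the results, and Section 5 discusses them. Proofs are in Section 6, with three technical lemmas in the Appendix.

## 2. The algebraic case

### 2.1 Notations and definitions

Let $\mathcal P_d$ be the space of complex polynomials of degree at most $d$ on $\mathbb R^p$. Its dimension is $s(d)=\binom{p+d}{d}$, and $\|P\|$ is the Euclidean norm of the coefficients of $P$. For a compactly supported probability measure $\mu$, the moment matrix $\mathbf M_{\mu,d}$ is the Gram matrix of the monomials of $\mathcal P_d$ in $L^2(\mu)$. The Christoffel function is
$$\Lambda_{\mu,d}(y)=\inf\Big\{\int|P|^2d\mu:\ P\in\mathcal P_d,\ P(y)=1\Big\}.$$

### 2.2 Reference measures

A probability measure $\lambda$ with compact support $Z$ is a *reference measure* if $N(d)\Lambda_{\lambda,d}\to1$ uniformly on $Z$ for some polynomial $N$. Integrating $1/\Lambda_{\lambda,d}$ shows that $N(d)\sim\operatorname{rank}\mathbf M_{\lambda,d}$. The theorem of [PPL, Section 5] states that, in this case, $N(d)\Lambda_{f\lambda,d}\to f$ uniformly for every continuous positive probability density $f$.

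Throughout, $M=\mathbb S^{n_1}\times\dots\times\mathbb S^{n_m}$ has dimension $n$, with every $n_i\ge1$, and $\sigma$ is its uniform probability measure. A *density* is a continuous $f>0$ on $M$ with $\int f\,d\sigma=1$.

Let $T_k$ be the space of restrictions to $M$ of complex polynomials of degree at most $k$. Its dimension is $h(k)\sim c_Mk^n$. By symmetry, the reproducing kernel of $T_k$ in $L^2(\sigma)$ equals $h(k)$ on the diagonal. Thus $\sigma$ is a reference measure.

## 3. Reference measures on transcendental manifolds

### 3.1 Main assumptions

Fix $p>n$ and $\tau>0$. Let $(\phi_j)$ be a real orthonormal basis of $L^2(\sigma)$ with $\phi_j\in T_{k_j}\ominus T_{k_j-1}$. Given any polynomial map $F_0:M\to\mathbb R^p$ and any $\varepsilon_0>0$, set
$$F=F_0+\varepsilon_0\sum_j e^{-\tau k_j}\xi_j\phi_j, \tag{1}$$
where the $\xi_j$ are independent standard Gaussian vectors in $\mathbb R^p$. The map $F$ is almost surely real analytic. If $F_0$ is an embedding, so is $F$ with probability tending to one as $\varepsilon_0\to0$.

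Let $L(d)$ be the largest integer with $h(L(d))\le s(d)$. It is asymptotic to a constant times $d^{p/n}$.

### 3.2 Main results

**Theorem 1.** *Almost surely, the following hold for every density $f$, with $\mu=F_*(f\sigma)$.*

*(a) The least eigenvalue of $\mathbf M_{\mu,d}$ is $\exp\big(-(2\tau+o(1))L(d)\big)$. In particular $F(M)$ is Zariski dense in $\mathbb R^p$.*

*(b) $s(d)\Lambda_{\mu,d}\circ F\to f$ in measure, and*
$$\liminf_{d\to\infty}\ \min_M\big(s(d)\Lambda_{\mu,d}\circ F-f\big)\ge0.$$

**Theorem 2.** *Let $M=\mathbb S^1$ and $p\ge2$. Almost surely on the event that $F$ is an embedding, for every density $f$ and $\mu=F_*(f\sigma)$,*
$$\lim_{d\to\infty}\ \max_M\big|s(d)\Lambda_{\mu,d}\circ F-f\big|=0.$$
*In particular $F_*\sigma$ is a reference measure on the transcendental curve $F(\mathbb S^1)$.*

Both results rest on the fact that polynomials of degree $d$ on $F(M)$ behave like polynomials of the much larger degree $L(d)$ on $M$.

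## 4. The generic case

Let $\mathcal O_\tau$ be the Fréchet space of maps $\sum c_j\phi_j$, with $c_j\in\mathbb R^p$, such that $\sum|c_j|e^{tk_j}<\infty$ for all $t<\tau$. It contains the map (1) almost surely. Embeddings form a nonempty open subset of $\mathcal O_\tau$, and also of $C^\infty(M,\mathbb R^p)$.

**Theorem 3.** *(a) For a residual set of embeddings $F\in\mathcal O_\tau$, the manifold $Z=F(M)$ is Zariski dense, and every probability measure $\lambda$ on $Z$ satisfies*
$$\liminf_{d\to\infty}\ \inf_Z\ s(d)\Lambda_{\lambda,d}=0.$$
*In particular $Z$ has no reference measure.*

*(b) For a residual set of embeddings $F\in C^\infty(M,\mathbb R^p)$, the following holds. For any two densities $f$ and $w$, with $\mu=F_*(f\sigma)$, there are degrees $d_k\to\infty$ such that*
$$s(d_k)\Lambda_{\mu,d_k}\circ F\to f/w.$$
*The convergence is in measure, and it is uniform if $M=\mathbb S^1$.*

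Since $\int\Lambda_{\mu,d}^{-1}d\mu=s(d)$ on a Zariski dense support, every positive uniform limit has the form $f/w$. For curves, part (b) therefore says that every conceivable limit occurs. Taking $w=f$, the estimator reports the constant density.

## 5. Discussion

The density theorem of [PPL] does not require an algebraic support, but analyticity of the support is not enough. On the curves of Theorem 2 the moment matrix has full rank $s(d)$. The density is recovered even though the rank test of [PPL] returns dimension $p$ instead of $1$.

We do not prove two-sided uniform convergence for $n\ge2$, and we give no rate. Theorem 1(a) also shows that the moment matrix is superexponentially ill-conditioned, so these results concern exact moments.

## 6. Proofs

Write $N=s(d)$ and $L=L(d)$. Then $h(L)\sim N$ and $d\log d=o(L)$. The degree $d$ is always large. Constants $c,C>0$ may depend on the fixed parameters and on the realization of $F$, but not on $d$.

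Let $\Pi_k$ be the orthogonal projection of $L^2(\sigma)$ onto $T_k$, with $\Pi_{-1}=0$. Put $V_d=\{P\circ F:P\in\mathcal P_d\}$. For a finite dimensional space $V\subset C(M)$, define
$$K_V^f(x)=\sup\Big\{|v(x)|^2:\ v\in V,\ \int|v|^2f\,d\sigma\le1\Big\}.$$
Then $\Lambda_{\mu,d}\circ F=1/K^f_{V_d}$ and $\int K_V^ff\,d\sigma=\dim V$. The theorem of [PPL], applied to $M$, gives
$$fK^f_{T_k}/h(k)\to1\quad\text{uniformly on }M. \tag{2}$$

For Theorems 1 and 2 we may take $F_0=0$ and $\varepsilon_0=1$. Indeed, shifting finitely many $\xi_j$ preserves null sets. Rescaling $F$ preserves $V_d$ and changes the eigenvalues by factors at most $C^d$.

### 6.1 A tail bound

**Lemma 4.** *Almost surely, for $P\in\mathcal P_d$ and $0\le k\le3L$,*
$$\|P\circ F-\Pi_{k-1}(P\circ F)\|_\infty\le d^{Cd}e^{-\tau k}\|P\|.$$

*Proof.* Let $F^{(k)}$ be the part of (1) with $k_j=k$. By Borel–Cantelli, $\|F^{(k)}\|_\infty\le C(1+k)^Ce^{-\tau k}$. Hence $\sum_ke^{(\tau-1/L)k}\|F^{(k)}\|_\infty\le d^C$.

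Expand a monomial $F^\alpha$ with $|\alpha|\le d$. The terms of total degree less than $k$ lie in $T_{k-1}$. The others have total sup norm at most $d^{Cd}e^{-(\tau-1/L)k}$. To conclude, sum over $\alpha$ and use that $\Pi_k$ has norm at most $h(k)^{1/2}$ on $C(M)$. ∎

### 6.2 Rank of a monomial model

On each spherical factor, use the coordinates $u=x_0+ix_1$, $v=x_0-ix_1$, $x_2,x_3,\dots$, so that $uv=1-\sum_{j\ge2}x_j^2$. Let $\preceq$ be a graded lexicographic order in which the variables $u,v$ are the largest.

The monomials $x^a$ of degree at most $k$ that are divisible by none of the products $uv$ form a basis of $T_k$. Every other monomial reduces to smaller ones. The exponents of the basis monomials form a set $\Gamma$, consisting of the lattice points of $2^m$ coordinate orthants of dimension $n$. Gram–Schmidt gives an orthonormal basis
$$Y_a=e^{-\psi(a)}\big(x^a+\text{smaller monomials}\big),\qquad a\in\Gamma.$$
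By construction,
$$\Big\langle\prod_jY_{b_j},Y_a\Big\rangle=\begin{cases}0&\text{if }\sum b_j\prec a,\\ \exp\big(\psi(a)-\sum\psi(b_j)\big)&\text{if }\sum b_j=a.\end{cases} \tag{3}$$

A *cell* is a relatively open cone in one of the orthants, generated by a lattice basis $b_1,\dots,b_n$. To *split* it is to replace it by the two cells in which $b_i$, respectively $b_j$, is replaced by $b_i+b_j$. These two cells lie on opposite sides of a hyperplane. A family of cells is *admissible* if it is obtained from the $2^m$ open orthants by finitely many splits, after which some cells may be discarded.

Fix an admissible family $C_1,\dots,C_J$ and an integer $L'\le L$. Let $S_i=\{a\in C_i\cap\Gamma:|a|\le L'\}$. Let $A_i$ be the algebra without unit that has basis $X^a$, $a\in S_i$. Its product is $X^aX^b=X^{a+b}$, set to zero when $|a+b|>L'$. Put
$$G_i=\sum_{a\in S_i}g_aX^a\in A_i^p,\qquad g_a\in\mathbb C^p.$$
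Let $\mathcal P_d^0$ consist of the polynomials in $\mathcal P_d$ without constant term. Denote by $\mathbf Z(g)$ the matrix, in the monomial bases, of
$$\mathcal P_d^0\to A_1\times\dots\times A_J,\qquad P\mapsto(P(G_1),\dots,P(G_J)).$$
Its entries are polynomials in $g$ with integer coefficients.

For the circle we differentiate in a family, an idea familiar from [EKL].

**Lemma 5.** *Let $M=\mathbb S^1$, let the cells be the two open half-lines, and let $L'=L$. The generic rank of $\mathbf Z$ is at least $2L-2d$.*

*Proof.* Here $A=A_1\times A_2$ is the maximal ideal of
$$\tilde A=\mathbb C[X,X']/(XX',X^{L+1},X'^{L+1}).$$
Choose $G\in A^p$ so that, for each of the finitely many monomial ideals $I$, the map $\mathcal P_d\to\tilde A/I$, $P\mapsto P(G)$, has its generic rank. Let $V$ be the image of $\mathcal P_d$ in $\tilde A$. We must show that $\operatorname{codim}V\le2d$.

Suppose $P(G)\in I$, and let $H\in A^p$. The rank is constant near $G$, so there is a holomorphic curve $P_t\in\mathcal P_d$ with $P_0=P$ and $P_t(G+tH)\in I$. Differentiating at $t=0$ gives
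$$A\cdot\partial_iP(G)\subset V+I\qquad(1\le i\le p). \tag{4}$$

If $\mathcal P_d\to\tilde A$ is injective, it is onto, because $N\ge2L+1$. Otherwise take $P\ne0$ in its kernel. Let $I_k$ be the smallest monomial ideal containing $\partial^\beta P(G)$ for all $|\beta|\le k$. Then $I_0=0$ and $I_d=\tilde A$.

The ideal $AI_{k+1}$ is the sum of the ideals $A\cdot\partial^\beta P(G)$ with $|\beta|\le k+1$, as one checks separately in $X$ and $X'$. By (4) it lies in $V+I_k$. It has codimension at most two in $I_{k+1}$. Hence $\dim(V+I_{k+1})\le\dim(V+I_k)+2$, and summing over $k$ gives the claim. ∎

In higher dimension we add one cell at a time, in the spirit of the Horace method [AH].

**Lemma 6.** *Let $n\ge2$ and $0<\varepsilon<1/2$. There are an admissible family and constants $\gamma_i$, independent of $d$, such that*
$$\big|\psi(a)-\gamma_i|a|\big|\le\varepsilon|a|+C\qquad(a\in C_i\cap\Gamma), \tag{5}$$
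*and such that, for a suitable $L'\le L$, the generic rank of $\mathbf Z$ is at least $(1-C_p\varepsilon)N$. Here $C_p$ depends only on $p$.*

*Proof.* Put $d'=\lfloor\varepsilon d\rfloor$ and $L'=L(d-d')$. Take the cells of Lemma A.1, with $\eta$ given by Lemma A.2. We choose $G_1,G_2,\dots$ in turn.

Suppose $G_1,\dots,G_{i-1}$ are chosen. Since $\sum_{j<i}\dim A_j<h(L')-1\le\dim\mathcal P^0_{d-d'}$, some nonzero $P_i\in\mathcal P^0_{d-d'}$ vanishes at all of them. Impose two Zariski open conditions on $G_i$:

1. The image of $\mathcal P^0_{d'}$ in $A_i$ has dimension at least $(1-C_p\varepsilon)\dim A_i$.
2. $P_i(G_i)$ has a nonzero term of degree at most $d|b|$, where $b$ is the sum of the generators of $C_i$.

The first holds for $G_i=(X^{v_1},\dots,X^{v_p})$, with the $v_j$ of Lemma A.2. The second holds for $G_i=yX^b$, where $y\in\mathbb C^p$ and $P_i(y)\ne0$. So some $G_i$ satisfies both.

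By considering lowest homogeneous parts, multiplication by $P_i(G_i)$ is injective on the span of the $X^a$ with $|a|\le L'-d|b|$. Its kernel in $A_i$ therefore has dimension $O(dL^{n-1})=o(N)$.

Thus $P_i\mathcal P^0_{d'}$ maps to zero in $A_1,\dots,A_{i-1}$, and its image in $A_i$ has dimension at least $(1-C_p\varepsilon)\dim A_i-o(N)$. The rank is at least the sum of these dimensions. Finally,
$$\sum_i\dim A_i\ge(1-\varepsilon)h(L')\ge\big((1-\varepsilon)^{p+1}-o(1)\big)N.\qquad∎$$

### 6.3 Most singular values are large

Write $F=\sum_{a\in\Gamma}e^{-\tau|a|}g_aY_a$. The vector $(g_a)_{|a|\le L}$ is a unitary image of a real standard Gaussian vector, and it is independent of the other $g_a$. Consider the matrix
$$\mathbf A=\big(e^{\tau|a|}\langle F^\alpha,Y_a\rangle\big)_{|a|\le L,\ |\alpha|\le d}.$$
Lemma 4 gives $\|\mathbf A\|\le d^{Cd}$. As in [CY], we bound a determinant from below by viewing it as a polynomial in the random coefficients.

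**Proposition 7.** *Almost surely, for every $\eta>0$ there are subspaces $W_d\subset\mathcal P_d$ of codimension $o(N)$ such that*
$$\|\mathbf AP\|\ge e^{-\eta L}\|P\|\qquad(P\in W_d).$$
*If $M=\mathbb S^1$, the codimension is $O(d\log d)$.*

*Proof.* Take a nonzero minor of $\mathbf Z$ of the size $r$ given by Lemma 5 or Lemma 6, and let $S$ be its set of rows. Let $D$ be the minor of $\mathbf A$ with the same rows and columns. Condition on the $g_a$ with $|a|>L$. Then $D$ is a polynomial of degree at most $dN$ in the remaining variables. Its top homogeneous part is obtained by setting the conditioned variables to zero.

*One large coefficient.* Let $\mathfrak m$ be a monomial occurring in the minor of $\mathbf Z$, with coefficient $\nu\in\mathbb Z\setminus\{0\}$. Each factor of $\mathfrak m$ is a coordinate of some $g_b$, and we call $b$ its index.

A contribution to the coefficient of $\mathfrak m$ in either minor distributes these factors among the rows. Call a distribution *good* if, for each row $a$, the assigned indices lie in the cell of $a$ and sum to $a$. The contributions to the minor of $\mathbf Z$ are exactly the good ones, so a good distribution exists. We claim that every distribution contributing to $D$ is good.

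By (3), the indices assigned to a row $a$ have sum $\succeq a$. Since a good distribution exists, all the indices together sum to $\sum_{a\in S}a$. So equality holds in every row. In particular, the indices assigned to $a$ lie in the open orthant of $a$.

Now follow the sequence of splits. Suppose that, at some stage, all indices lie in the cell of their row, and that a cell $C'$ is split along a hyperplane $\{\ell=0\}$. The good distribution shows that
$$\sum_{\text{indices }b\in C'}|\ell(b)|=\sum_{a\in S\cap C'}|\ell(a)|.$$
For the given distribution, this forces equality in the triangle inequality in every row $a\in C'$. Hence the indices assigned to $a$ lie on the same side of the hyperplane as $a$. The claim follows by induction.

By (3), the coefficient of $\mathfrak m$ in $D$ is therefore
$$\kappa=\nu\exp\Big(\sum_{a\in S}\psi(a)-\sum_{\text{indices }b}\psi(b)\Big).$$
For $n\ge2$, (5) gives $|\kappa|\ge\exp(-2\varepsilon LN-CdN)$. On the circle $\psi=0$, so $|\kappa|\ge1$.

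*Anti-concentration.* Write the top part of $D$ as $\sum c_\beta\xi^\beta$ in the real Gaussian variables. Expanding in Hermite polynomials gives $\mathbb E|D|^2\ge\sum\beta!\,|c_\beta|^2$. The right side is the squared Fock norm, which is invariant under unitary changes of variables. Hence $\mathbb E|D|^2\ge|\kappa|^2$.

The Carbery–Wright inequality [CW] states that a polynomial $Q$ of degree at most $k$ in Gaussian variables satisfies
$$\mathbb P\big(|Q|\le t(\mathbb E|Q|^2)^{1/2}\big)\le C_0k\,t^{1/k},$$
with $C_0$ absolute. Take $k=dN$ and $t=(d^3N)^{-dN}$. By Borel–Cantelli, almost surely $|D|\ge|\kappa|d^{-CdN}$ for all large $d$.

*Counting.* The product of the $r$ largest singular values of $\mathbf A$ is at least $|D|$, and each is at most $d^{Cd}$. If $q$ of them are smaller than $e^{-\eta L}$, then
$$q\eta L\le\log(1/|\kappa|)+CdN\log d.$$
Let $W_d$ be spanned by the right singular vectors with singular value at least $e^{-\eta L}$. Its codimension is at most $N-r+q$. On the circle this is $O(d\log d)$. For $n\ge2$ it is at most $(C_p\varepsilon+2\varepsilon/\eta+o(1))N$, and we let $\varepsilon\to0$ along a sequence. ∎

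### 6.4 Proof of Theorem 1

Proposition 7 leaves $o(N)$ exceptional directions. We remove them by observing that one small polynomial has many small multiples.

Fix $\eta>0$ and put $d'=\lfloor\eta d\rfloor$. For every nonzero $P\in\mathcal P_d$, the space $P\mathcal P_{d'}$ has dimension at least $cN$. So there is $Q\in\mathcal P_{d'}\setminus\{0\}$ with $PQ\in W_{d+d'}$. Gelfond's inequality [BG, Lemma 1.6.11] gives $\|PQ\|\ge C^{-d}\|P\|\|Q\|$. Therefore
$$C^d\|Q\|\,\|P\circ F\|_2\ \ge\ \|(PQ)\circ F\|_2\ \ge\ e^{-(\tau+\eta)L(d+d')}C^{-d}\|P\|\|Q\|.$$
Since $\eta$ is arbitrary,
$$\|P\circ F\|_2\ge e^{-(\tau+o(1))L}\|P\|\quad\text{uniformly for }P\in\mathcal P_d. \tag{6}$$
Conversely $h(L-1)<N$, so some $P\ne0$ satisfies $\Pi_{L-1}(P\circ F)=0$. For this $P$, Lemma 4 gives the reverse inequality. Since $f$ is bounded above and below, (a) follows.

Now fix $0<\delta<1$ and let $k=\lceil(1+\delta)L\rceil$. Lemma 4 and (6) give
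$$\|v-\Pi_kv\|_\infty\le e^{-cL}\|v\|_2\qquad(v\in V_d).$$
Hence $K^f_{V_d}\le(1+o(1))K^f_{T_k}$ uniformly. Using (2) and letting $\delta\to0$, we obtain
$$\limsup_{d\to\infty}\ \max_M\ fK^f_{V_d}/N\le1. \tag{7}$$
By (a), the function $fK^f_{V_d}/N$ has integral one. It therefore tends to $1$ in $L^1(\sigma)$. Together with (7), this proves (b). ∎

### 6.5 Proof of Theorem 2

Identify $M$ with $\{|z|=1\}$, so that $T_k$ is spanned by the $z^j$ with $|j|\le k$. Put $L_\delta=\lfloor(1-\delta)L\rfloor$. We show that all low frequencies are close to polynomials in $F$.

By Hahn–Banach, $\operatorname{dist}_\infty(u,V)$ is the supremum of $|\ell(u)|$ over the complex measures $\ell$ of total variation at most one that annihilate $V$. We write $\ell\perp V$ for such a measure.

**Step 1: a multiplier.** Fix $0<\delta<1$ and apply Proposition 7 with $\eta=\tau\delta/2$. The space
$$E=T_{L_\delta}\cap\{\Pi_L(P\circ F):P\in W_d\}$$
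has codimension at most $q=\lceil Cd\log d\rceil$ in $T_{L_\delta}$. If $u=\Pi_L(P\circ F)\in E$ with $P\in W_d$, then $\|P\|\le e^{\eta L+\tau L_\delta}\|u\|_2$. Lemma 4 then gives
$$\operatorname{dist}_\infty(u,V_d)\le e^{-cN}\|u\|_2\qquad(u\in E).$$

Let $\ell\perp V_{d+d'}$. Let $w_0,\dots,w_q$ satisfy $\|w_j\|_\infty\le B$ and $\operatorname{dist}_\infty(w_j,V_{d'})\le\theta$. There is a unit vector $(r_j)\in\mathbb C^{q+1}$ such that $u\mapsto\ell(u\sum r_jw_j)$ vanishes on $T_{L_\delta}\ominus E$. For $u\in E$, approximate both factors and use $V_dV_{d'}\subset V_{d+d'}$. This gives
$$\Big|\ell\Big(u\sum_jr_jw_j\Big)\Big|\le N^2\big(Be^{-cN}+\theta\big)\|u\|_2\qquad(u\in T_{L_\delta}). \tag{8}$$

**Step 2: a crude approximation.** We claim that, for all large $k$,
$$\operatorname{dist}_\infty(z^j,V_k)\le\exp(-k^{p-1/4})\qquad(0\le j\le k^{p-1/4}). \tag{9}$$

Take $\delta=1/2$, $d'=pq$ and $\ell\perp V_{d+pq}$. For each coordinate $F_i$ of $F$, apply (8) with $w_j=F_i^j$, $B=C^q$ and $\theta=0$. We obtain a univariate polynomial $R_i$ of degree at most $q$ and norm one. For $u$ holomorphic on a fixed annulus around $M$, truncating its Fourier series at $L_{1/2}$ gives
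$$|\ell(u\,R_i(F_i))|\le e^{-cN}\sup|u|, \tag{10}$$
where the supremum is over the annulus.

The map $F$ is an analytic embedding. Analytic functions on a closed analytic submanifold of $\mathbb R^p$ extend analytically to $\mathbb R^p$ [Ca]. So there is a real analytic $\zeta:\mathbb R^p\to\mathbb C$ with $\zeta\circ F=z$. Choose a compact interval $I$ with $F(M)\subset I^p$. By Lemma A.3,
$$\zeta^j(y)=P(y)+\sum_{i=1}^pR_i(y_i)\,\varphi_i(y),\qquad \deg P\le pq,$$
where the $\varphi_i$ are holomorphic and bounded by $q^{Cq}C^j$ on a fixed complex neighbourhood of $I^p$.

Compose with $F$ and apply (10). This yields $|\ell(z^j)|\le e^{-cN}q^{Cq}C^j$. Since $q\log q=o(N)$, there is $c'>0$ with
$$\operatorname{dist}_\infty(z^j,V_{d+pq})\le e^{-c'N}\qquad(0\le j\le c'N).$$
The largest $d$ with $d+pq\le k$ satisfies $s(d)\ge c(k/\log k)^p$, and (9) follows.

**Step 3: the sharp approximation.** Fix $0<\delta<1/2$. Put $d'=\lfloor\delta d\rfloor$ and $\theta_0=\exp(-d^{p-1/3})$. Let $\ell\perp V_{d+d'}$ and $a_k=\ell(z^k)$, so that $|a_k|\le1$.

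Since $p\ge2$, (9) gives $|a_k|\le\theta_0$ for $0\le k\le q$. It also lets us apply (8) with $w_j=z^j$. We obtain a unit vector $(r_j)$ with
$$\Big|\sum_{j=0}^qr_ja_{k+j}\Big|\le\theta_0\qquad(0\le k\le L_\delta).$$
Set $a(y)=\sum_{k\ge0}a_ky^k$ and $R(y)=\sum_jr_jy^{q-j}$. All Taylor coefficients of $Ra$ have modulus at most $q+1$. Those of index at most $L_\delta$ have modulus at most $(q+1)\theta_0$.

Choose $\rho\in[e^{-2/\sqrt d},e^{-1/\sqrt d}]$ at distance at least $c/(q\sqrt d)$ from the moduli of the roots of $R$. By Lemma A.3, $|R|\ge d^{-Cq}$ on $|y|=\rho$. Cauchy's estimate gives
$$|a_k|\le d^{Cq}\rho^{-k}\big(\theta_0+\rho^{L_\delta}\big).$$
Here $q\log d=O(d\log^2d)$, while $L/\sqrt d$ has order $d^{p-1/2}$. So $|a_k|\le e^{-d}$ for $0\le k\le L_{2\delta}$. As $V_{d+d'}$ is closed under conjugation,
$$\operatorname{dist}_\infty(z^k,V_{d+d'})\le e^{-d}\qquad(|k|\le L_{2\delta}).$$

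Every $u\in T_{L_{2\delta}}$ is thus within $\sqrt Ne^{-d}\|u\|_2$ of $V_{d+d'}$. Hence $K^f_{V_{d+d'}}\ge(1-o(1))K^f_{T_{L_{2\delta}}}$ uniformly. By (2) and monotonicity in the degree,
$$\liminf_{d\to\infty}\ \min_M\ fK^f_{V_d}/N\ge(1-2\delta)(1+\delta)^{-p}.$$
Let $\delta\to0$ and combine with (7). ∎

### 6.6 Proof of Theorem 3

Polynomial maps are dense in both spaces, and the map (1) tends to $F_0$ in both as $\varepsilon_0\to0$. So the maps satisfying the conclusions of Theorem 1, and of Theorem 2 for the circle, are dense among embeddings. In particular, the open condition $\dim V_d=s(d)$ is dense for each $d$. Zariski density is therefore a residual property.

**(a)** The construction is of Liouville type, like the lacunary examples in [CY]. For a nonempty open set $U\subsetneq M$ and an integer $k$, let $\mathcal G(U,k)$ be the set of maps $F$ with the following property. For some $d\ge k$ there is a subspace $W\subset\mathcal P_d$ with $\dim W\ge N/2$ and
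$$\sup_{M\setminus U}|P\circ F|<N^{-1}\sup_M|P\circ F|\qquad(P\in W\setminus\{0\}). \tag{11}$$
This set is open. We show that it is dense.

Let $F_0$ be polynomial, and let $W\subset\mathcal P_d$ consist of the polynomials vanishing on $F_0(M)$. Its codimension is $O(d^n)$, so we can fix $d\ge k$ with $\dim W\ge N/2$. Filter $W$ by the order in $t$ of $P(F_0(x)+ty)$, whose coefficients are functions of $(x,y)\in M\times\mathbb R^p$. A basis $(P_j)$ adapted to this filtration satisfies
$$P_j(F_0(x)+ty)=t^{m_j}Q_j(x,y)+O(t^{m_j+1}),\qquad m_j\ge1.$$
Each $Q_j$ is homogeneous of degree $m_j$ in $y$, so the $Q_j$ are linearly independent. By analyticity they remain independent on $U\times\mathbb R^p$.

Choose points $(x_i,y_i)$, with distinct $x_i\in U$, such that $\det(Q_j(x_i,y_i))\ne0$. Let $u_0:M\to\mathbb R^p$ be continuous and supported in $U$, with $u_0(x_i)=y_i$. The functions $Q_j(x,u_0(x))$ are independent and vanish outside $U$.

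Take a polynomial map $u$ uniformly close to $u_0$. For all small $t\neq0$, the functions $t^{-m_j}P_j(F_0+tu)$ are uniformly close to the $Q_j(x,u_0(x))$. Hence $F_0+tu$ satisfies (11), which proves density.

Now let $F$ be an embedding that lies in $\mathcal G(U,k)$ for all $k$ and all $U$ in a countable base. Suppose that $\inf_ZN\Lambda_{\lambda,d}\ge1/C$ for all large $d$. Then $\sup_Z|P|^2\le CN\int|P|^2d\lambda$ on $\mathcal P_d$. Apply this and (11) to a $\lambda$-orthonormal basis of $W$:
$$N/2\le\dim W\le C+CN\lambda(F(U)).$$
For the last term we used that the sum of the squared moduli of the basis is at most $1/\Lambda_{\lambda,d}\le CN$. Letting $d\to\infty$ gives $\lambda(F(U))\ge1/(2C)$ for every $U$ in the base. This is impossible, since the base contains arbitrarily many disjoint sets.

**(b)** Let $\|\cdot\|_*$ be the sup norm if $n=1$, and the $L^1(\sigma)$ norm otherwise. For smooth densities $f,w$, let $\mathcal H(f,w,k)$ be the set of embeddings such that, for some $d\ge k$,
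$$\dim V_d=N\quad\text{and}\quad\|fK^f_{V_d}/N-w\|_*<1/k.$$
This set is open.

By Moser's theorem [Mo], there is a diffeomorphism $\chi$ of $M$ with $\chi_*(w\sigma)=\sigma$. Consider the embeddings $F=\tilde F\circ\chi$, where $\tilde F$ satisfies the conclusions of Theorem 1, and of Theorem 2 if $n=1$. They are dense. Since $\chi_*(f\sigma)$ has density $(f/w)\circ\chi^{-1}$, Sections 6.4 and 6.5 give $\|fK^f_{V_d}/N-w\|_*\to0$ for each of them. So $\mathcal H(f,w,k)$ is dense.

Intersect these sets over all $k$ and over a countable, uniformly dense set of pairs $(f,w)$. The conclusion extends to all pairs, because $K^{f'}_V\le\max(f/f')\,K_V^f$. ∎

## Appendix. Technical lemmas

**Lemma A.1.** *Let $n\ge2$ and $\varepsilon,\eta>0$. There is an admissible family satisfying (5) with the following property for large $k$. Of the $h(k)$ exponents of degree at most $k$, the cells together contain at least $(1-\varepsilon)h(k)$, and each contains at most $\eta h(k)$.*

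*Proof.* Let $e^{\psi_\infty(a)}$ be the uniform distance on $M$ from $x^a$ to the span of the smaller monomials. Then $\psi(a)\le\psi_\infty(a)\le\psi(a)+\frac12\log h(|a|)$, and $\psi_\infty$ is subadditive on each orthant.

Moreover $\psi_\infty(a)\ge-C|a|$. Indeed, any $u\in T_k$ has a separately harmonic polynomial extension of degree at most $k$, bounded by $\|u\|_\infty$ on the product of the unit balls. Its coefficients are at most $C^k\|u\|_\infty$, and reduction to the basis $(x^a)_{a\in\Gamma}$ costs another factor $C^k$.

Zakharyuta's lemma on subadditive functions ([Za], see also [WN, Section 3]) applies under these two conditions. It gives a finite, convex, positively homogeneous function $\Psi$ on each open orthant such that $\psi_\infty(a)=\Psi(a)+o(|a|)$, uniformly on closed subcones. It therefore suffices to produce cells of arbitrarily small angular diameter and discard those near the boundary of the orthants.

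For this it is enough to show that finitely many splits make a given integral linear form $\ell$ have constant sign on every cell, since we can apply this to a fine grid of hyperplanes. The argument is that of [DP]. If $\ell$ takes both signs on the generators of a cell, split along generators $b_i,b_j$ at which it is largest and smallest. The value $\ell(b_i+b_j)$ lies strictly between these extremes. In each new cell, either the integer $\max\ell-\min\ell$ over the generators decreases, or it is unchanged and fewer generators attain an extreme. So the process terminates. ∎

**Lemma A.2.** *Let $0<\varepsilon<1/2$, $d'=\lfloor\varepsilon d\rfloor$ and $L'=L(d-d')$. There is $\eta>0$ with the following property. Fix a cell, and suppose that its set $S$ of lattice points of degree at most $L'$ satisfies $\#S\le\eta N$. For large $d$, the cell contains lattice points $v_1,\dots,v_p$ such that at least $(1-C_p\varepsilon)\#S$ points of $S$ have the form $\sum\alpha_iv_i$, with $\alpha\in\mathbb N^p$ and $|\alpha|\le d'$.*

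*Proof.* Use the generators $b_1,\dots,b_n$ of the cell as coordinates. Put $B_j=L'/|b_j|$ and $\mathbf 1=\sum b_j$. Then $\#S\sim\prod B_j/n!$ and $B_j/d\to\infty$. Choose distinct primes $c_j\in[2pB_j/d',\,4pB_j/d']$, and set
$$v_j=c_jb_j+\mathbf 1\qquad(j\le n).$$
These vectors generate a lattice $\mathcal L$ of index $(1+\sum1/c_j)\prod c_j\le C_p\eta N/d'^n$. By the Chinese remainder theorem, $\mathbb Z^n/\mathcal L$ is cyclic and generated by $\mathbf 1$.

Put $\beta=\lfloor\varepsilon d'/p\rfloor$. If $\eta$ is small in terms of $\varepsilon$ and $p$, the index is at most $\beta^{p-n}$. For $1\le i\le p-n$, let $v_{n+i}$ be the representative of $\beta^{i-1}\mathbf 1$ in $\{\sum_{j\le n}t_jv_j:0<t_j\le1\}$.

Let $a\in S$, and write $a=\sum_{j\le n}t_jv_j$ with real $t_j$. Expanding the class of $a$ in base $\beta$ gives $a=\sum_{i\le p}\alpha_iv_i$, with integers satisfying
$$0\le\alpha_{n+i}<\beta,\qquad t_j-\varepsilon d'\le\alpha_j\le t_j\quad(j\le n).$$
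The equations $a_j=c_jt_j+\sum_it_i$ give $0\le\sum_it_i\le\sum_ia_i/c_i\le d'/2$. Thus $\sum_i\alpha_i\le d'$. They also give $t_j\ge\varepsilon d'$, and hence $\alpha_j\ge0$, whenever $a_j\ge5p\varepsilon B_j$. This holds for every $j$ outside a fraction $C_p\varepsilon$ of $S$. ∎

**Lemma A.3.** *Let $R,R_1,\dots,R_p$ be univariate polynomials of norm one and degree at most $q$, where $q\ge2$.*

*(a) If $y$ lies in a fixed bounded set, at distance at least $t\in(0,1]$ from the roots of $R$, then $|R(y)|\ge(ct)^q$.*

*(b) Let $U_\gamma$ be the complex $\gamma$-neighbourhood of a compact interval $I$. If $\varphi$ is holomorphic and bounded by one on $U_{3\gamma}^p$, then $\varphi=P+\sum R_i(y_i)\varphi_i$. Here $\deg P\le pq$, and the $\varphi_i$ are holomorphic and bounded by $q^{Cq}$ on $U_\gamma^p$.*

*Proof.* (a) The Mahler measure of $R$ is at least $2^{-q}$. Each root $y_0$ satisfies $|y-y_0|/\max(1,|y_0|)\ge ct$.

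(b) Choose $\gamma'\in[2\gamma,3\gamma)$ such that $\partial U_{\gamma'}$ is at distance at least $c/q$ from the roots of $R_1$. In the first variable, Hermite's formula reads
$$\varphi(y)=\frac1{2\pi i}\oint_{\partial U_{\gamma'}}\frac{R_1(\xi)-R_1(y)}{R_1(\xi)(\xi-y)}\varphi(\xi)\,d\xi+\frac{R_1(y)}{2\pi i}\oint_{\partial U_{\gamma'}}\frac{\varphi(\xi)\,d\xi}{R_1(\xi)(\xi-y)}.$$
The first term is a polynomial of degree less than $q$ in $y$. By (a), both integrals are bounded by $q^{Cq}$ for $y\in U_\gamma$. Apply the same formula to the first term in each remaining variable. ∎
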